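# A Short Proof of the Fixed Point Theorem for Kernel-based Gradual Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted gradual semantics obtain the acceptability degree of an argument by repeatedly discounting its initial weight according to the strength of its attackers. Oren, Yun, Libman, Baptista and Vesic showed that this process has a unique fixed point when attacks are aggregated by argumentation kernels, i.e., continuous, monotonic, homogeneous functions. In this paper we prove their theorem by a single induction, which compares all pairs of starting points at once. Existence, uniqueness and a geometric rate of convergence follow together, and no other fixed point theorem is used. The same induction gives their more general theorem on order reversing maps with a scaling condition. For kernel-based semantics we also obtain a short proof that degrees depend homeomorphically on weights, and show that the degree of an argument strictly increases with its own weight.

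## 1 Introduction

An abstract argumentation framework is a directed graph of arguments and attacks. A *weighted gradual semantics* takes such a graph, with an *initial weight* for each argument, and returns an *acceptability degree* for each argument. Since the graph may have cycles, degrees are defined as limits of an iteration, and one must prove that these limits exist. The *inverse problem* [2] asks which weights produce a desired outcome. Its analytical solution [1] relies on the iteration having exactly one fixed point.

This paper concerns that fixed point theorem, the core result of [1]. The proof given there adapts an argument of Pu et al. [3]. It splits the orbit of $0$ into even and odd subsequences and shows that both are monotone. It then identifies their limits through a sequence of extremal ratios, and traps every other orbit between them.

Our contribution is a proof which needs none of these constructions. For the update map $\Phi$ and an explicit $q<1$, we show that
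$$(1-q^m)\,\Phi^m(x)\preceq\Phi^m(y)\qquad\text{for all starting points }x,y.$$
For $m=0$ this says $0\preceq y$. The inductive step is a one-line form of the scaling estimate in [1, 3], and the theorem can be read off from the result.

The method also shortens the proofs of two further theorems of [1]. First, continuity in the weights becomes immediate, since $q$ does not depend on them. Second, the inductive step yields strict monotonicity for every argumentation kernel. In [1] this is proved for the h-categorizer semantics by a determinant computation, and other kernels are left as an open question.

Section 2 recalls the definitions. Section 3 proves the fixed point theorems and compares the proof with earlier ones. Section 4 treats the inverse problem and monotonicity, and Section 5 concludes.

## 2 Background

Let $X=W=[0,1]^n$ be the spaces of degrees and of weights. We write $x\preceq y$ if $x_i\le y_i$ for all $i$, and $\mathbf 1=(1,\dots,1)$. The $m$-th iterate of a map $f$ is $f^m$, and $0^0=1$.

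**Definition 2.1 (WAF).** A weighted argumentation framework consists of arguments $a_1,\dots,a_n$, an attack relation between them, and a weight vector $w\in W$. The set of attackers of $a_i$ is $\mathtt{Att}(a_i)$.

**Definition 2.2 (Argumentation kernel [1]).** An argumentation kernel is a function $\varphi_i:X\to[0,\infty)$ which is

- continuous;
- monotonic: $x\preceq y$ implies $\varphi_i(x)\le\varphi_i(y)$;
- homogeneous: $\varphi_i(tx)=t\varphi_i(x)$ for $0\le t\le1$.

Given $\varphi_1,\dots,\varphi_n$ and $w\in W$, define $\Phi_w:X\to X$ and $q\in[0,1)$ by
$$\Phi_w(x)_i=\frac{w_i}{1+\varphi_i(x)},\qquad q=\max_i\frac{\varphi_i(\mathbf 1)}{1+\varphi_i(\mathbf 1)}.$$
The vector of acceptability degrees is the limit of $\Phi_w^m(w)$.

**Example 2.3.** The weighted *h-categorizer* and *max-based* semantics [4] have the kernels $\sum_{a_j\in\mathtt{Att}(a_i)}x_j$ and $\max_{a_j\in\mathtt{Att}(a_i)}x_j$, an empty maximum being $0$. For the first, $q=d/(d+1)$, where $d$ is the largest number of attackers of an argument. For the second, $q\le1/2$.

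The map $\Phi_w$ need not be a contraction for $\|\cdot\|_\infty$. Under the h-categorizer, take an argument of weight $1$ with two attackers. Moving $x$ from $0$ to $\frac14\mathbf 1$ changes its updated value by $\frac13$.

## 3 Fixed Points of Kernel-based Semantics

Existence and uniqueness of the fixed point were established for the unweighted h-categorizer in [3], for three weighted semantics in [4], and for all kernels in [1, Theorem 3.1]. We state the last of these results with an error bound added.

**Theorem 3.1.** *Let $\varphi_1,\dots,\varphi_n$ be argumentation kernels and let $w\in W$. Then $\Phi_w$ has a unique fixed point $z\in X$, and $\|\Phi_w^m(x)-z\|_\infty\le q^m$ for all $x\in X$ and $m\ge0$.*

*Proof.* Write $f=\Phi_w$. Let $x,y\in X$ and $0\le\varepsilon\le1$ satisfy $(1-\varepsilon)x\preceq y$. Monotonicity and homogeneity give $\varphi_i(y)\ge(1-\varepsilon)\varphi_i(x)$, while $\varphi_i(x)\le\varphi_i(\mathbf 1)$ gives $\varphi_i(x)\le q(1+\varphi_i(x))$. Hence
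$$1+\varphi_i(y)\ \ge\ 1+\varphi_i(x)-\varepsilon\varphi_i(x)\ \ge\ (1-q\varepsilon)(1+\varphi_i(x)).$$
Taking reciprocals and multiplying by $w_i$, we have shown that
$$(1-\varepsilon)\,x\preceq y\quad\Longrightarrow\quad(1-q\varepsilon)\,f(y)\preceq f(x).\tag{1}$$
It follows by induction on $m$ that
$$(1-q^m)\,f^m(x)\preceq f^m(y)\qquad\text{for all }x,y\in X.\tag{2}$$
Indeed, the case $m=0$ reads $0\preceq y$, and (1) turns case $m$ for the pair $(y,x)$ into case $m+1$ for $(x,y)$. All coordinates are at most $1$, so (2), used in both directions, gives
$$\|f^m(x)-f^m(y)\|_\infty\le q^m\qquad\text{for all }x,y\in X.\tag{3}$$
Taking $y=f^\ell(x)$ for arbitrary $\ell$ shows that the orbit of $x$ is a Cauchy sequence. Its limit $z\in X$ is a fixed point, as $f$ is continuous. Taking $y=z$ gives the error bound for every starting point. In particular every orbit converges to $z$, so there is no other fixed point. ∎

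In [1], Theorem 3.1 is deduced from a statement about maps which are not assumed to be continuous [1, Theorem 3.2]. To obtain that statement we need only replace our one use of continuity.

**Theorem 3.2.** *Let $f:X\to X$ be order reversing, i.e., $x\preceq y$ implies $f(y)\preceq f(x)$. Suppose that, for some $0<\alpha\le1$,*
$$f(tx)\preceq\frac{1}{t+\alpha(1-t)}\,f(x)\qquad\text{for all }x\in X,\ 0\le t\le1.$$
*Then $f$ has a unique fixed point $z$, and $\|f^m(x)-z\|_\infty\le(1-\alpha)^m$ for all $x\in X$ and $m\ge0$.*

*Proof.* In this proof put $q=1-\alpha$. If $(1-\varepsilon)x\preceq y$, then $f(y)\preceq f((1-\varepsilon)x)\preceq f(x)/(1-q\varepsilon)$. So (1) holds, and with it (2) and (3). As before, an orbit $x^{(m)}=f^m(x)$ has a limit $z\in X$.

Apply (2) to $x$ and $x^{(\ell)}$, in both orders, and let $\ell\to\infty$:
$$(1-q^m)\,x^{(m)}\preceq z,\qquad(1-q^m)\,z\preceq x^{(m)}.$$
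By (1),
$$(1-q^{m+1})\,f(z)\preceq x^{(m+1)},\qquad(1-q^{m+1})\,x^{(m+1)}\preceq f(z).$$
Letting $m\to\infty$ gives $f(z)\preceq z\preceq f(z)$. The error bound and uniqueness follow from (3) with $y=z$. ∎

**Remark 3.3.** The derivation of (1) for $\Phi_w$ used only that each $\varphi_i$ is non-negative and monotonic, with $\varphi_i(tx)\ge t\varphi_i(x)$ for $0\le t\le 1$. By the last proof, these conditions suffice for the conclusion of Theorem 3.1.

This covers the weighted *card-based* semantics [4] for each fixed $w$. There $\varphi_i(x)$ is the number of attackers of $a_i$ with positive weight plus the mean of their values $x_j$, or $0$ if there are none. Because of its constant term, this function is not homogeneous in general.

### 3.1 Comparison with Earlier Proofs

The closest argument is that of [1, 3]. Implication (1) is equivalent to the two hypotheses of Theorem 3.2, with $q=1-\alpha$. The geometric decay in (2) also appears in [1], as the recursion $1-\pi_{k+1}\le(1-\alpha)(1-\pi_k)$ for ratios of consecutive iterates of $0$. What we change is the statement proved by induction. Since it concerns all pairs of orbits, it already contains the Cauchy property, uniqueness and global convergence. Libman, Oren and Yun [5] had already removed continuity from the definition of a kernel, with a proof which they also describe as inspired by Pu et al.

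A second route uses Thompson's metric $d(x,y)=\max_i|\log(x_i/y_i)|$ [6]. One discards the coordinates of weight zero and passes to an invariant set of positive vectors which is complete for $d$. One then converts the scaling estimate into a contraction using $t+\alpha(1-t)\ge t^{1-\alpha}$, and applies Banach's theorem. Related ratio estimates are used in power control [7, 8] and for fitness centrality [9].

Our proof shares the idea of comparing vectors by ratios. For positive vectors, the least $\varepsilon$ with $(1-\varepsilon)x\preceq y$ and $(1-\varepsilon)y\preceq x$ is $1-e^{-d(x,y)}$. Working with $\varepsilon$, however, removes each of the steps just listed. The scaling estimate is already linear in $\varepsilon$, and $\varepsilon=1$ is valid for every pair in the closed cube, including vectors with zero coordinates.

A third route takes existence from Brouwer's theorem and uniqueness from an extremal ratio, as in the uniqueness argument of [7]. This relies on a much deeper theorem. It also does not show that the iteration converges, which the definition of the semantics requires.

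## 4 The Inverse Problem

Fix argumentation kernels $\varphi_1,\dots,\varphi_n$, independent of $w$. As in [1], let $h_\varphi(w)$ be the fixed point of $\Phi_w$, let $H_\varphi=h_\varphi(W)$ be the *acceptability degree space*, and put $k_\varphi(x)_i=x_i(1+\varphi_i(x))$. The next result is [1, Theorem 3.5]. It shows that $k_\varphi$ recovers the weights from the degrees.

**Theorem 4.1.** *For argumentation kernels, $h_\varphi:W\to H_\varphi$ is a homeomorphism whose inverse is the restriction of $k_\varphi$.*

*Proof.* The fixed point equation says that $k_\varphi(h_\varphi(w))=w$. So $h_\varphi$ is a bijection onto $H_\varphi$, with continuous inverse $k_\varphi$. Since $q$ does not depend on $w$, Theorem 3.1 shows that $h_\varphi$ is the uniform limit of the continuous maps $w\mapsto\Phi_w^m(0)$. It is therefore continuous. ∎

This theorem does not extend to the card-based semantics, whose functions $\varphi_i$ depend on which weights vanish. Suppose the only attack is from an argument of weight $s$ to another of weight $1$. The latter has degree $1/(2+s)$ for $s>0$, but degree $1$ for $s=0$.

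### 4.1 Monotonicity

The bisection method of [2] needs the degree of an argument to increase with its own weight. Implication (1) gives this for every kernel.

**Theorem 4.2.** *Let $\varphi_1,\dots,\varphi_n$ be argumentation kernels. Suppose that $w,w'\in W$ differ only in coordinate $i$, with $w_i<w_i'$. Then*
$$h_\varphi(w')_i-h_\varphi(w)_i\ \ge\ \frac{w_i'-w_i}{1+2\varphi_i(\mathbf 1)}\ >\ 0.$$

*Proof.* Put $x=h_\varphi(w)$ and $y=h_\varphi(w')$. Let $\varepsilon\in[0,1]$ be least such that
$$(1-\varepsilon)\,x\preceq y\qquad\text{and}\qquad(1-\varepsilon)\,y\preceq x.\tag{4}$$
Theorem 4.1 gives $x\ne y$, so $\varepsilon>0$. Applying (1) to both relations,
$$(1-q\varepsilon)\,\Phi_w(y)\preceq x\qquad\text{and}\qquad(1-q\varepsilon)\,x\preceq\Phi_w(y)\preceq\Phi_{w'}(y)=y.$$
Moreover $\Phi_w(y)_j=y_j$ for $j\ne i$. Thus every coordinate inequality in (4), except possibly $(1-\varepsilon)y_i\le x_i$, remains true when $\varepsilon$ is replaced by the smaller number $q\varepsilon$. By minimality of $\varepsilon$, the exceptional one is an equality: $x_i=(1-\varepsilon)y_i$.

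By (4) we also have $\varphi_i(x)\ge(1-\varepsilon)\varphi_i(y)$. Therefore
$$\begin{aligned}w_i'-w_i&=y_i-x_i+y_i\varphi_i(y)-x_i\varphi_i(x)\\&\le\varepsilon y_i+\big(1-(1-\varepsilon)^2\big)\,y_i\varphi_i(y)\\&\le\varepsilon y_i\,\big(1+2\varphi_i(\mathbf 1)\big).\end{aligned}$$
As $\varepsilon y_i=y_i-x_i$, this is the claim. ∎

Finally, we recover the differential statement of [1, Theorem 5.10].

**Corollary 4.3.** *For the h-categorizer kernels, $k_\varphi$ and $h_\varphi$ are $C^\infty$, and $\partial(h_\varphi)_i/\partial w_i\ge1/(1+2|\mathtt{Att}(a_i)|)$ throughout $W$.*

*Proof.* Here $k_\varphi$ is a polynomial map on $\mathbb R^n$. Suppose that its derivative at $x\in X$ annihilates $v$, i.e.,
$$(1+\varphi_i(x))\,v_i=-x_i\sum_{a_j\in\mathtt{Att}(a_i)}v_j\qquad\text{for all }i.$$
Then $v_i=0$ whenever $x_i=0$, so there is a least $c\ge0$ with $|v_i|\le cx_i$ for all $i$. The equation gives $|v_i|\le cx_i\varphi_i(x)/(1+\varphi_i(x))\le qcx_i$. Hence $c\le qc$, so $c=0$ and $v=0$.

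By the inverse function theorem, $k_\varphi$ is a $C^\infty$ diffeomorphism near each point of $H_\varphi$. Being continuous, $h_\varphi$ agrees near each $w\in W$ with the corresponding local inverse, and so is $C^\infty$. The bound follows from Theorem 4.2. ∎

## 5 Conclusions and Future Work

The fixed point theorem for kernel-based semantics follows from one inequality, iterated over all pairs of starting points. The argument gives an error of at most $q^m$ after $m$ steps, uniformly in the weights, and this uniformity yields continuity. The same inequality answers the question in [1] about monotonicity for general kernels.

The constant $q$ is computed at the point $\mathbf 1$, and may be pessimistic when an argument has many weak attackers. It would be useful to have rates which reflect the structure of the graph. One may also ask which semantics with both attacks and supports satisfy an analogue of (1).
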